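# A Short Proof of Sharper Generalization Bounds for Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu proved that, for Lipschitz margin losses, the generalization error of linear structured predictors depends only logarithmically on the number of labels of a factor. Their proof invokes the contraction principle, Zhang's covering number theorem and Dudley's entropy integral. We give a short proof that uses none of these. One greedy run approximates the weight vector, and a quadratic identity turns its total squared error into a Rademacher bound. The resulting guarantee is smaller by a factor of order $\sqrt{\ln n}$. The same method gives their fast rates under smoothness and capacity conditions, without local Rademacher complexities.

## 1 Introduction

In structured prediction, an output is a sequence, a tree or another composite object, and its score is a sum over the factors of a graph. A single factor can carry a very large number $d$ of labels, so a useful generalization bound must grow slowly with $d$.

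The work closest to ours falls into three groups. In the contraction approach, Cortes et al. [1] introduced factor graph complexity and obtained a $\sqrt d$ dependency. In the covering approach, Lei et al. [2] obtained a logarithmic dependency for multi-class classification. Mustafa et al. [3] extended it to the additive structured margin loss, and Li and Liu [4] to all Lipschitz margin losses. These proofs pass to a linear class on an enlarged sample, apply Zhang's theorem [5], and evaluate Dudley's integral. In the generic chaining approach, Talagrand [6] and van Handel [7] use convexity to improve on Dudley's integral. Lee [8] applies this theory to closely related processes on the Euclidean ball.

Two questions arise.

(1.) Can the logarithmic dependency be proved directly, without constructing a cover at each accuracy and integrating over accuracies?

(2.) The fast rates in [4] additionally use Talagrand's concentration inequality and fixed points of sub-root functions. Can a direct argument give these rates too?

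We answer both affirmatively. Our principal target is Theorem 1 of [4], whose complete proof is Appendix A. Its only imported probabilistic tools are symmetrization and McDiarmid's inequality.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendices B and C treat the fast rates and are not needed for Theorem 1.

## 2 Preliminaries

**Notations.** The sample $S=((x_i,y_i))_{i=1}^n$ is i.i.d., with $n\ge2$. The vector $\sigma$ is uniform on $\{-1,1\}^n$, $\|\cdot\|$ is the Euclidean norm, and $\delta\in(0,1)$.

**Factor graphs and scoring function.** Example $i$ has a finite set $H_i$ of factors. Factor $h$ sees a part $y_h$ of the output, which ranges over a finite set $\mathcal Y_h$. The scores are
$$f_w(x_i,y)=\sum_{h\in H_i}\langle w,\Psi_h(x_i,y_h)\rangle,\qquad w\in\mathcal W\subseteq\{w\in\mathbb R^N:\|w\|_p\le\Lambda\}.$$
We take $1<p\le2$ and $q=p/(p-1)$. Remark 2 treats the other exponents. Let $\mathcal V$ consist of all vectors $\pm\Psi_h(x_i,y_h)$ with $i\le n$, $h\in H_i$ and $y_h\in\mathcal Y_h$. Put
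$$s=\max_i|H_i|,\qquad k=\max_i\Big(|H_i|\max_{h\in H_i}|\mathcal Y_h|\Big),\qquad r=\max_{z\in\mathcal V}\|z\|_q,$$
$$B=\sqrt{q-1}\,\Lambda r,\qquad \Gamma=\ln(en)\ln(2n^2k).$$
These quantities depend on the sample, and $|\mathcal V|\le2nk$. Our estimates for a fixed sample remain valid when the parameters are replaced by upper bounds. By a limit, we may therefore assume that all parameters are positive.

**Margin and loss function class.** The margin is $\rho_w(x,y)=f_w(x,y)-\max_{y'\ne y}f_w(x,y')$. As in [4], the surrogate $\ell:\mathbb R\to[0,\infty)$ dominates the task loss $L$ and is bounded on the class:
$$L\big(\arg\max_{y'}f_w(x,y'),\,y\big)\le\ell(\rho_w(x,y))\le M\qquad(w\in\mathcal W).$$
For every $w\in\mathbb R^N$, define the loss vector $\Phi(w)=(\ell(\rho_w(x_i,y_i)))_{i\le n}$.

**Learning.** The surrogate risk is $R_\ell(w)=\mathbb E\,\ell(\rho_w(x,y))$, and its empirical version is $\hat R_\ell(w)=\frac1n\sum_i\Phi_i(w)$. The expected task loss $R(f_w)$ is at most $R_\ell(w)$.

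## 3 Main Results

### 3.1 Lipschitz Continuity Dependent Case

**Assumption 1.** The function $\ell$ is $\mu$-Lipschitz.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
$$R(f_w)\le R_\ell(w)\le\hat R_\ell(w)+10\,\mu sB\sqrt{\frac{\ln(en)\ln(2n^2k)}{n}}+3M\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Remark 1. [Sketch of Theorem 1.]** The complexity term in [4, Theorem 1] is
$$\mathcal O\Big(\frac{\mu s\ln n}{\sqrt n}\big(\log^{1/2}(n^2)+\log^{1/2}(sk)\big)\Big),$$
with the factor $B$ hidden in the constant. Theorem 1 implies this bound, with the same sample-dependent parameters, and replaces the leading $\ln n$ by $\sqrt{\ln(en)}$. For $p=2$, a saving of this kind is known from generic chaining [8, Section 2.2]. Our contribution is the elementary proof.

**Remark 2. [The exponent $p$.]** Other exponents follow by inclusion of balls. For $p=1$, use $q=\max(2,\ln N)$, so that $r\le e\max_{z\in\mathcal V}\|z\|_\infty$. For $p>2$, use the Euclidean ball of radius $N^{1/2-1/p}\Lambda$.

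The appendix of [4] prints the range $p\ge2$, but its application of Zhang's theorem requires $q\ge2$. A dependency on $N$ is in fact unavoidable for $p>2$. Let $x$ be uniform on the standard basis of $\mathbb R^{2n}$, let $\Psi(x,y)=yx/2$ for $y=\pm1$, and let the true label always be $1$. Take the ramp loss $\ell(t)=\min(1,(1-t)_+)$. Set $w=n^{-1/p}$ on the observed coordinates and $0$ elsewhere. Then $\|w\|_p\le1$ and $R_\ell(w)-\hat R_\ell(w)\ge n^{-1/p}/2$.

**Application 1.** Fix $\rho>0$, let $M=\max L$, and write $\Delta_{y'}=f_w(x,y)-f_w(x,y')$. The additive and multiplicative losses of [1] are
$$\max_{y'\ne y}\big(L(y',y)-\Delta_{y'}/\rho\big)\qquad\text{and}\qquad\max_{y'\ne y}L(y',y)\big(1-\Delta_{y'}/\rho\big),$$
clipped to $[0,M]$. Our proof uses Assumption 1 only through inequality (2) below. These losses satisfy (2) with $\mu=1/\rho$ and $\mu=M/\rho$ respectively, since each expression under the maximum does. Thus Theorem 1 holds for both.

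### 3.2 Smoothness Dependent Case

Fix $v>1$. The fast rates take the form
$$R_\ell(w)\le\max\Big\{\frac v{v-1}\hat R_\ell(w),\ \hat R_\ell(w)+\mathcal E\Big\}\qquad\text{for all }w\in\mathcal W.\tag{1}$$

**Assumption 2.** The derivative $\ell'$ is $\beta$-Lipschitz.

**Theorem 2.** *Under Assumption 2, inequality (1) holds with probability at least $1-\delta$, where*
$$\mathcal E=\frac{8v}n\Big(448\,\beta s^2B^2\,\Gamma+5M\ln\frac4\delta\Big).$$

**Remark 3. [Sketch of Theorem 2.]** This recovers [4, Theorem 2], with $\ln(en)$ in place of $\log^4n$.

### 3.3 Capacity Dependent Case

Let $\mathcal N(\epsilon)$ be the supremum, over finite sets of factor features, of the $\ell_\infty$ covering number of $\{z\mapsto\langle w,z\rangle:w\in\mathcal W\}$ at radius $\epsilon$.

**Theorem 3.** *Under Assumption 1, inequality (1) holds with probability at least $1-\delta$ in each of the following cases. The constant $C$ depends only on $\alpha$, $M$ and $v$.*

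*1) If $\ln\mathcal N(\epsilon)\le\gamma\epsilon^{-\alpha}$ for all $\epsilon>0$, where $0<\alpha<2$, take*
$$\mathcal E=C\Big[\Big(\frac{\gamma\mu^\alpha s^\alpha}n\Big)^{2/(2+\alpha)}+\frac{\ln(4/\delta)}n\Big].$$

*2) If $\ln\mathcal N(\epsilon)\le D\ln_+^\alpha(\gamma/\epsilon)$ for all $\epsilon>0$, where $\alpha>0$, take*
$$\mathcal E=C\,\frac{D\ln_+^\alpha(2\mu s\gamma n)+\ln(4/\delta)}n.$$

**Remark 4. [Sketch of Theorem 3.]** For $\mu$ and $\gamma$ bounded away from zero, these imply the rates of [4, Theorem 3]. Covering numbers appear here because they are part of the hypothesis.

## 4 Conclusion

The logarithmic dependency on the label set has a direct explanation. A greedy step is described by $\mathcal O(\ln(nk))$ bits, and the squared errors along the run have a bounded sum. Averaging converts these two facts into a generalization bound at the cost of a harmonic sum. We do not know whether convexity of the maximum allows this last factor to be removed.

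## A Proof of Theorem 1

### A.1 Preliminaries

Write $\|u\|_{\mathcal V}=\max_{z\in\mathcal V}\langle u,z\rangle$. Replacing $w$ by $u$ moves each score by at most $s\|w-u\|_{\mathcal V}$, and each margin by at most twice that. Under Assumption 1, therefore,
$$|\Phi_i(w)-\Phi_i(u)|\le2\mu s\|w-u\|_{\mathcal V}.\tag{2}$$

Let $\hat{\mathfrak R}=\frac1n\mathbb E_\sigma\sup_{w\in\mathcal W}\langle\sigma,\Phi(w)\rangle$. We use two textbook facts [9].

- *Symmetrization:* $\mathbb E\sup_w(R_\ell-\hat R_\ell)\le2\,\mathbb E\hat{\mathfrak R}$.
- *McDiarmid's inequality:* if changing one of $n$ independent arguments changes a function by at most $c$, then the function exceeds its mean by more than $c\sqrt{n\ln(1/\delta)/2}$ with probability at most $\delta$.

Apply them to $\sup_w(R_\ell-\hat R_\ell)-2\hat{\mathfrak R}$, for which $c=3M/n$. With probability at least $1-\delta$,
$$\sup_w(R_\ell-\hat R_\ell)\le2\hat{\mathfrak R}+3M\sqrt{\ln(1/\delta)/(2n)}.\tag{3}$$

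### A.2 Greedy approximation

Let $\psi(\theta)=\frac12\|\theta\|_q^2$. Given $w\in\mathcal W$, start from $\theta_0=0$, and for $0\le t<n$ set
$$u_t=\nabla\psi(\theta_t),\qquad e_t=\|w-u_t\|_{\mathcal V},\qquad\theta_{t+1}=\theta_t+\frac{\epsilon_tz_t}{(q-1)r^2}.$$
Here $z_t\in\mathcal V$ attains the maximum defining $e_t$, and $\epsilon_t$ is $e_t$ rounded up to a positive multiple of $B/\sqrt n$. Note that $u_0=0$ and $e_0\le B$. When $p=2$, we simply have $u_t=\theta_t$.

**Lemma 1.** *We have $\sum_{t<n}e_t^2\le2B^2$. As $w$ varies, the list $(z_j,\epsilon_j)_{j<t}$, which determines $u_0,\dots,u_t$, takes at most $(2n^2k)^t$ values.*

*Proof.* For $\theta\ne0$, differentiate twice, drop a nonpositive term, and apply Hölder's inequality:
$$h^\top\nabla^2\psi(\theta)h\le(q-1)\|\theta\|_q^{2-q}\sum_j|\theta_j|^{q-2}h_j^2\le(q-1)\|h\|_q^2.$$
By Taylor's formula, the potential $U(\theta)=\langle w,\theta\rangle-\psi(\theta)$ thus satisfies
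$$2(q-1)r^2\big(U(\theta_{t+1})-U(\theta_t)\big)\ge2\epsilon_te_t-\epsilon_t^2=e_t^2-(\epsilon_t-e_t)^2\ge e_t^2-B^2/n.$$
Since $U(0)=0$ and $U(\theta)\le\Lambda\|\theta\|_q-\frac12\|\theta\|_q^2\le\Lambda^2/2$, summing proves the first claim. In particular $e_t\le\sqrt n\,B$, so $\epsilon_t$ has at most $n$ possible values. The vector $z_t$ has at most $2nk$. ∎

### A.3 An averaging inequality

Put $Q(b)=\langle\sigma,b\rangle-\frac12\|b\|^2$. Every fixed $b\in\mathbb R^n$ satisfies $\mathbb E\,e^{Q(b)}\le1$, because $\cosh x\le e^{x^2/2}$. The next lemma is a uniform version of this inequality.

**Lemma 2.** *Let $K\ge2$, and let $a,\xi_0,\dots,\xi_{n-1}\in\mathbb R^n$ be functions of $w$ such that $(\xi_0,\dots,\xi_t)$ takes at most $K^t$ values for each $t<n$. Fix weights $\omega_t\ge0$ and put $W_t=1+\sum_{j<t}\omega_j$. Then*
$$\ln\mathbb E_\sigma\sup_w\exp\Big(Q(a)-\frac12\sum_{t<n}\omega_t\|a-\xi_t\|^2\Big)\le\ln K\sum_{t=1}^n\frac1{W_t}.$$

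*Proof.* Set $\xi_n=a$, and for $0\le t\le n$ define
$$b_t=\xi_t+\sum_{j<t}\omega_j(\xi_t-\xi_j),\qquad F_t=Q(\xi_t)-\frac12\sum_{j<t}\omega_j\|\xi_t-\xi_j\|^2.$$
The exponent in the lemma is $F_n$, and $F_0=Q(b_0)$. Since $b_t-b_{t-1}=W_t(\xi_t-\xi_{t-1})$, taking differences of squares gives
$$F_t-F_{t-1}=\Big\langle\xi_t-\xi_{t-1},\ \sigma-\frac{b_t+b_{t-1}}2\Big\rangle=\frac{Q(b_t)-Q(b_{t-1})}{W_t}.$$
Summing over $t$, we obtain the identity
$$F_n=\sum_{t=0}^n\pi_tQ(b_t),\qquad\pi_t=\frac1{W_t}-\frac1{W_{t+1}}\ \ (t<n),\qquad\pi_n=\frac1{W_n}.\tag{4}$$
The $\pi_t$ are nonnegative, sum to one, and do not depend on $w$.

For $t<n$, the vector $b_t$ takes at most $K^t$ values, so $\mathbb E\sup_we^{Q(b_t)}\le K^t$. This also holds for $t=n$, because $Q\le\|\sigma\|^2/2=n/2$ and $\sqrt e<K$. Hölder's inequality now gives
$$\mathbb E\sup_we^{F_n}\le\prod_t\Big(\mathbb E\sup_we^{Q(b_t)}\Big)^{\pi_t}\le K^{\sum_tt\pi_t}=K^{\sum_{t=1}^n1/W_t}.\qquad∎$$

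### A.4 Proof of Theorem 1

For $\lambda>0$, apply Lemma 2 with
$$a=\lambda(\Phi(w)-\Phi(0)),\qquad\xi_t=\lambda(\Phi(u_t)-\Phi(0)),\qquad\omega_t=1,\qquad K=2n^2k.$$
Here $W_t=t+1$, so the right side of Lemma 2 is at most $\Gamma$. By (2) and Lemma 1,
$$\|a\|^2+\sum_{t<n}\|a-\xi_t\|^2\le n(2\lambda\mu s)^2\Big(e_0^2+\sum_{t<n}e_t^2\Big)\le12n(\lambda\mu sB)^2.$$
Since $\mathbb E\langle\sigma,\Phi(0)\rangle=0$, Jensen's inequality yields
$$\lambda n\hat{\mathfrak R}\le6n(\lambda\mu sB)^2+\Gamma.$$
Optimizing $\lambda$ gives $\hat{\mathfrak R}\le2\sqrt6\,\mu sB\sqrt{\Gamma/n}$. Substitute this into (3) and use $4\sqrt6<10$. ∎

**Remark 5. [Sketch of proof techniques.]** Lemma 1 is matching pursuit [10] with rounded steps, analyzed by the $p$-norm potential of [11]. The idea of describing a linear predictor by a short list of updates also underlies Zhang's theorem [5]. Here no accuracy is prescribed, and we keep only the total squared error of one run.

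Lemma 2 accepts exactly this quantity and takes over the role of chaining. Identity (4) is a weighted form of the running variance update [12], and the quadratic penalty is that of offset Rademacher complexity [13]. The connection between chaining and codes is studied in [14]. Since Lemma 2 applies directly to loss vectors, no contraction step is needed.

## B Proof of Theorem 2

### B.1 From random signs to fast rates

Put $\eta=1/(4v)$ and $\lambda=\eta/M$. We allow samples to contain *null examples*, which have no factors and zero loss. They do not affect the validity of any estimate for a fixed sample.

**Proposition 1.** *Let $J(s,k,r)\ge0$ be nondecreasing in each argument. Suppose that every sample with parameters at most $(s,k,r)$ satisfies*
$$\ln\mathbb E_\sigma\sup_w\exp\Big(\lambda\sum_i(\sigma_i-\eta)\Phi_i(w)\Big)\le J(s,k,r).\tag{5}$$
*Then (1) holds with probability at least $1-\delta$, where $\mathcal E=8vM(2J+5\ln(4/\delta))/n$ and $J$ is evaluated at the observed parameters.*

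*Proof.* Let $\tau=\ln(4/\delta)/n$. We may assume $\tau<1$, since otherwise $\mathcal E\ge M$. Put
$$Z=\sup_w\big[R_\ell-\hat R_\ell-\eta(R_\ell+\hat R_\ell)\big].$$

First suppose that $(s,k,r)$ are deterministic bounds. Let $\Phi'$ be the loss vector of an independent sample. Use Jensen's inequality, swap the two samples at random coordinates, and apply Cauchy–Schwarz and (5):
$$\mathbb E\,e^{\lambda nZ/2}\le\mathbb E\sup_w\exp\Big(\frac\lambda2\sum_i\big[(\sigma_i-\eta)\Phi_i'+(-\sigma_i-\eta)\Phi_i\big]\Big)\le e^J.$$
By Markov's inequality, $Z\le\frac{2M}\eta(J/n+\tau)$ with probability at least $1-\delta/4$.

In general, each of $s,k,r$ is the sample maximum of a statistic $T$ of one example. For each statistic, choose a quantile $T_*$ with
$$\Pr(T>T_*)\le\tau\le\Pr(T\ge T_*).$$
Replace every example that exceeds one of the three thresholds by a null example. This does not increase $\hat R_\ell$, and it lowers $R_\ell$ by at most $3M\tau$. The deterministic case applies to the modified distribution. Moreover, each original sample maximum reaches its threshold except with probability $(1-\tau)^n\le\delta/4$. By monotonicity of $J$, with probability at least $1-\delta$,
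$$Z\le\frac{2M}\eta(J/n+\tau)+3M\tau\le\mathcal E/2.$$

Finally, if $R_\ell>\frac v{v-1}\hat R_\ell$, then $\eta(R_\ell+\hat R_\ell)\le R_\ell/(2v)\le(R_\ell-\hat R_\ell)/2$. Hence $R_\ell-\hat R_\ell\le2Z\le\mathcal E$. ∎

### B.2 Proof of Theorem 2

We use the self-bounding property of smooth losses [15]:
$$0\le\ell\big(x-\ell'(x)/\beta\big)\le\ell(x)-\ell'(x)^2/(2\beta).$$
It shows that $\sqrt\ell$ is $\sqrt{\beta/2}$-Lipschitz. As in (2), the functions $g_i=\sqrt{\Phi_i}$ are then $\kappa$-Lipschitz for $\|\cdot\|_{\mathcal V}$, where $\kappa=s\sqrt{2\beta}$.

If $\|w-u\|_{\mathcal V}\le\epsilon$, then $(g_i(u)-\kappa\epsilon)_+$ lies in $[0,g_i(w)]$ and is within $2\kappa\epsilon$ of $g_i(w)$. Therefore
$$0\le\Phi_i(w)-(g_i(u)-\kappa\epsilon)_+^2\le4\kappa\epsilon\,g_i(w).$$
Define, coordinatewise,
$$\xi_0=(g(0)-\kappa B)_+^2,\qquad\xi_{t+1}=(g(u_t)-\kappa\epsilon_t)_+^2.$$
By Lemma 1, $(\xi_0,\dots,\xi_t)$ takes at most $(2n^2k)^t$ values, and $\sum_t\epsilon_t^2\le(\sqrt2+1)^2B^2\le6B^2$. Thus, with $A=224\beta s^2B^2$,
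$$\sum_{t<n}\|\Phi(w)-\xi_t\|^2\le A\sum_i\Phi_i(w),\qquad\|\Phi(w)\|^2\le M\sum_i\Phi_i(w).$$

Apply Lemma 2 to $\lambda\Phi(w)$ and $\lambda\xi_t$, with $\omega_t=M/A$. The total quadratic penalty is at most $\lambda^2M\sum_i\Phi_i=\lambda\eta\sum_i\Phi_i$, and $\sum_{t=1}^n1/W_t\le(A/M)\ln(en)$. So (5) holds with $J=A\Gamma/M$, and Proposition 1 finishes the proof. ∎

## C Proof of Theorem 3

The argument for (2) applies to arbitrary tables of factor scores. Hence $\Phi(\mathcal W)$ has an $\ell_\infty$ cover of radius $\epsilon$ and size at most $\mathcal N(\epsilon/(2\mu s))$. By clipping, we may take its centers in $[0,M]^n$. It remains to verify (5). Below, $C$ depends only on $\alpha$ and $M$.

**(1.)** Put $G=\gamma(2\mu s)^\alpha$ and $\xi_0=0$. For $2^j\le t<2^{j+1}$, let $\xi_t=\xi_{2^j}$ be a center nearest to $\Phi(w)$ in a fixed cover of radius $(G/2^j)^{1/\alpha}$ and size at most $e^{2^j}$. Then $(\xi_0,\dots,\xi_t)$ takes at most $e^{2t}$ values.

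For an integer $m\ge1$, choose the weights so that $W_t=\max(1,t/m)^\nu$, where $\nu=\frac12+\frac1\alpha$. Then $\omega_t=0$ for $t<m$, and $\omega_t\le Ct^{\nu-1}m^{-\nu}$ otherwise. Since $1<\nu<2/\alpha$,
$$\sum_{t=1}^n\frac1{W_t}\le Cm,\qquad\sum_{t<n}\omega_t\|\Phi(w)-\xi_t\|^2\le Cn\sum_{t\ge m}\frac{t^{\nu-1}}{m^\nu}\Big(\frac Gt\Big)^{2/\alpha}\le Cn\Big(\frac Gm\Big)^{2/\alpha}.$$
Also $\frac12\lambda^2\|\Phi\|^2\le\lambda\eta\sum_i\Phi_i$. Lemma 2, applied to $\lambda\Phi(w)$ and $\lambda\xi_t$, therefore bounds the left side of (5) by $C(m+n(G/m)^{2/\alpha})$. Taking $m=\lceil n(G/n)^{2/(2+\alpha)}\rceil$ gives
$$J=C\big(1+n(G/n)^{2/(2+\alpha)}\big).$$

**(2.)** Use one cover of radius $1/n$. Each center $b\in[0,M]^n$ satisfies $\lambda\sum_i(\sigma_i-\eta)b_i\le Q(\lambda b)$, so the exponential of this sum has mean at most one. Replacing $\Phi(w)$ by its center changes the exponent in (5) by at most $2\lambda$. Summing over the centers gives
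$$J=D\ln_+^\alpha(2\mu s\gamma n)+2/M.$$

In both cases, Proposition 1 yields the stated bound. ∎
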